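# Is Freezing Necessary? The Cost of Forgetting Data Order in Monte Carlo Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Frozen Policy Iteration (FPI) learns MDPs with deterministic transitions and linear $Q^\pi$ from Monte Carlo returns that it never recomputes. It decides each state from the oldest data that cover it, whereas least squares and most other estimators ignore the order of their data. We determine the cost of ignoring that order.

We keep the exploration scheme of FPI and allow an arbitrary order-independent decision rule. With $d$ features and horizon $H$, every deterministic rule needs roughly $d^H$ episodes, and least squares attains this bound. A single random perturbation of the rewards restores polynomial sample complexity at any fixed failure probability $\delta$. Randomness cannot restore the logarithmic dependence on $1/\delta$, however. The optimal cost for randomized rules is roughly
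$$\min\Big\{d^H,\ \exp\big(2\sqrt{\ln d\,\ln(1/\delta)}\big)\Big\},$$
and our upper and lower bounds agree on the constant $2$.

## 1 Introduction

Policy iteration with function approximation alternates between fitting action values to observed returns and acting greedily on the fit. A standard condition for its analysis is linear $Q^\pi$ realizability. Even under this condition, a return describes the policy that generated it, so it goes stale when that policy changes. With a simulator, one can collect the return again (Lattimore et al., 2020; Yin et al., 2022; Weisz et al., 2022). An online learner may never get the chance.

For deterministic transitions, Ke, Zhang and Wang (2026) solve this problem by *freezing*. Their algorithm, FPI, chooses the action at a state using only the shortest prefix of its dataset that covers that state. It has $\widetilde{\mathcal O}(d^2H^4/\bar\varepsilon^2)$ episodes with suboptimality above $\bar\varepsilon$. In their experiments, an ablation that fits the whole dataset performs worse.

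Freezing is an unusual statistical choice, since it disregards the newest observations. It makes the decision depend on the *order* of the data, which least squares, robust regression and Bayesian estimators with exchangeable likelihoods do not. Could some estimator that ignores order take its place?

In this paper, we answer this question for all such estimators at once.

1. **The ablation fails exponentially.** This already happens with one initial state, three states per stage and no noise (Theorem 1).
2. **Every deterministic rule that ignores order fails too.** It needs roughly $d^H/\bar\varepsilon^2$ episodes, even with two actions and unlimited computation (Theorem 2).
3. **Randomness is a partial substitute.** Running the ablation on rewards perturbed once, at the start, gives polynomial sample complexity for fixed $\delta$ (Theorem 3).
4. **That substitute is essentially optimal.** The best randomized rule needs roughly $d^{\min\{H,K\}}/\bar\varepsilon^2$ episodes, where $K=2\sqrt{\log_d(1/\delta)}$ (Theorem 4).

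Theorem 4 gives the precise meaning of "roughly". In particular, no rule that ignores order achieves $\operatorname{poly}(d,H,1/\bar\varepsilon,\log(1/\delta))$, while FPI does. The lower bounds concern learners that explore and record data as FPI does, and not RL algorithms in general.

Both sides of the analysis follow one mechanism. Suppose a change of action at one stage moves returns by $g$. At the previous stage, we can then force a change that moves returns by about $\sqrt d\,g$. We do so by presenting two batches that suggest opposite actions: their union has only one answer, so one of the two arrival orders forces a change. Against a randomized rule, this step succeeds with probability roughly proportional to $g$. A cascade of $k$ steps then has probability about $d^{-k^2/4}$, which determines $K$.

## 2 Related Work

**Linear $Q^\pi$ Realizability.** Weisz et al. (2023) and Mhammedi (2025) give sample-efficient online algorithms that need intractable optimization or an oracle. Mhammedi et al. (2026) study deterministic transitions under Bellman completeness. The closest work is Ke et al. (2026). To our knowledge, their experiment is the only earlier evidence on whether freezing is needed. Table 1 compares the guarantees.

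**Error Amplification.** The $\sqrt d$ cost of linear extrapolation appears in Du et al. (2020) and Lattimore et al. (2020). Wang et al. (2021) compound it across stages for offline data. Here the learner explores and generates its own returns, and the same exploration scheme succeeds when order is used. Theorem 3(a) is a routine error recursion, like the one for value iteration in Weisz et al. (2021). Oliviers and Vinnicombe (2026) give counterexamples for a different method, Monte Carlo exploring starts.

**Stability and Randomness.** Shared randomness and connectedness arguments are standard in replicable learning (Impagliazzo et al., 2022; Chase et al., 2023). Our exchange of two batches borrows the commuting-steps idea of Fischer et al. (1985). Removing ties by perturbation follows Mulmuley et al. (1987) and Kalai and Vempala (2005). Lemma 6 changes a policy at one state, as Ke et al. do. It is related to the low-range states of Weisz et al. (2023) and to the rank bound of Lee and Oh (2024).

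| Rule | Uses order | Randomized | $\bar\varepsilon^2\times$ sample complexity |
|---|---|---|---|
| FPI (Ke et al., 2026) | yes | no | $\widetilde{\mathcal O}(d^2H^4)$ |
| Best possible (this work) | no | no | $\approx d^H$ |
| Best possible (this work) | no | yes | $\approx d^{\min\{H,K\}}$ |

*Table 1: Decision rules combined with the exploration scheme of FPI.*

## 3 Preliminaries

The state space is a disjoint union of stages $\mathcal S_1,\dots,\mathcal S_H$. There are at most $A$ ordered actions, and ties go to the first. Rewards are drawn independently from distributions on $[0,1]$ with means $r(s,a)$. Initial states form an arbitrary sequence fixed in advance, which FPI permits. We use the assumptions of Ke et al. with zero misspecification.

**Assumption 1 (Realizability).** For every deterministic policy $\pi$ and stage $h$, some $\theta_h^\pi\in\mathbb R^d$ satisfies $Q^\pi(s,a)=\langle\phi(s,a),\theta_h^\pi\rangle$ on stage $h$.

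**Assumption 2 (Boundedness).** $\|\phi(s,a)\|_2\le1$ and $\|\theta_h^\pi\|_2\le\sqrt dH$.

**Assumption 3 (Deterministic Transitions).** Each state-action pair before stage $H$ has one successor.

The *gap* of an episode is $V^*(s_1)-\sum_h r(s_h,a_h)$. An episode is *bad* if its gap exceeds $\bar\varepsilon$.

The learner keeps a list $\mathcal D_h$ of triples $(s_i,a_i,q_i)$ for each stage. Writing $\phi_i=\phi(s_i,a_i)$, put
$$\Sigma_h=\lambda I+\sum_i\phi_i\phi_i^\top,\qquad \hat\theta_h=\Sigma_h^{-1}\sum_i\phi_iq_i .$$
A pair is *covered* if $\|\phi(s,a)\|_{\Sigma_h^{-1}}\le\varepsilon$. A state is covered if all its actions are. Covered pairs stay covered.

> **Algorithm 1: FPI with a general rule**
>
> **Input:** radius $\varepsilon>0$, regularizer $\lambda\in(0,1]$, rule $(f,\psi)$.
>
> Start with empty lists. In each episode:
> 1. At $s_h$, play $f(\mathcal D_h,s_h)$ if $s_h$ is covered. Otherwise play its first uncovered action.
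> 2. If an uncovered pair was played, let $h$ be the last such stage. Append $(s_h,a_h,q)$ to $\mathcal D_h$, with label $q=r_h+\sum_{i>h}\big(r_i+\psi(s_i,a_i)\big)$.

The function $\psi$ is an optional fixed bonus. FPI-PAC has $\psi=0$, and its $f$ is greedy for least squares on the shortest prefix covering the state. The *ablation* has $\psi=0$ and is greedy for $\hat\theta_h$.

**Definition 1.** A rule is *order-free* if $f$ is measurable and invariant under permutations of its list, and $|\psi|\le\bar\varepsilon$. A *randomized* order-free rule draws $(f,\psi)$ from a random seed before the first episode.

A rule may know all features and transitions, but not the rewards. The parameters $\varepsilon,\lambda$ depend only on $d,H,A,\bar\varepsilon,\delta$. The *sample complexity* of a class of rules is the least $N$ such that some rule and parameters give, on every instance, at most $N$ bad episodes with probability at least $1-\delta$.

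**Lemma 1.** (a) If $\varepsilon\le1$, every list has length at most
$$D=\frac{2d}{\varepsilon^2}\ln\Big(1+\frac4{\varepsilon^4\lambda^2}\Big).$$
(b) If $q_i=\langle\phi_i,\theta\rangle+\beta_i+\zeta_i$, then for every $w$,
$$|\langle w,\hat\theta_h-\theta\rangle|\le\|w\|_{\Sigma_h^{-1}}\Big(\sqrt\lambda\|\theta\|_2+\|\beta\|_2+\Big\|\sum_i\phi_i\zeta_i\Big\|_{\Sigma_h^{-1}}\Big).$$

Part (a) is Lemma 1 of Ke et al. Its proof uses only that each pair is uncovered when appended. Part (b) follows from $\Sigma_h(\hat\theta_h-\theta)=\sum_i\phi_i(\beta_i+\zeta_i)-\lambda\theta$ and $\Phi\Sigma_h^{-1}\Phi^\top\preceq I$, where $\Phi$ has rows $\phi_i^\top$.

## 4 Warmup: Least Squares without Freezing

### 4.1 The Instance

Let $m\ge225$, $d=2m+2$, $\varepsilon\le1$ and $\rho:=\varepsilon\sqrt\lambda\le1/30$. This includes the values $\varepsilon=1$, $\lambda=10^{-3}$ in the experiments of Ke et al. Set
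$$g_1=\min\{1,\rho(\sqrt m/5)^{H-1}\},\qquad g_{h+1}=5g_h/\sqrt m .$$

Stage $h$ has states $c_h,y_h,\bot_h$, and every episode starts at $c_1$. Let $u_i,v_i$ ($i\le m$), $e,e'$ be an orthonormal basis. For $h<H$, the $2m+3$ actions at $c_h$ are as follows, in this order.

| Action | Feature | Reward | Successor |
|---|---|---|---|
| early $i$, for $i\le m$ | $(u_i-v_i/7)/2$ | $0$ | $c_{h+1}$ |
| repair | $e'$ | $0$ | $y_{h+1}$ |
| late $i$, for $i\le m$ | $(u_i+v_i/7)/2$ | $0$ | $c_{h+1}$ |
| safe | $e$ | $g_h$ | $\bot_{h+1}$ |
| decoy | $\sum_iv_i/(14\sqrt m)$ | $0$ | $\bot_{h+1}$ |

At $y_h$ with $h<H$, action $i\le m$ has feature $v_i$. At $c_H$, the safe action has feature $\rho e$ and reward $g_H$. At $y_H$, every action has feature $2\rho e$ and reward $2g_H$. All other features and rewards are zero, and all other transitions lead to $\bot$.

### 4.2 The Analysis

**Lemma 2.** Run the ablation and suppose $c_h$ is covered. If $y_h$ has never been visited, the return from $c_h$ is $0$. If $y_h$ is covered, that return is $g_h$.

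Early and late actions have equal values under every policy, but they are labelled on opposite sides of the repair. The decoy adds up the resulting $m$ discrepancies. Since $y_1$ is never visited, we obtain the following result, proved in Appendix A.

**Theorem 1.** This instance satisfies Assumptions 1–3. After at most $HD$ episodes, every episode of the ablation has gap
$$\min\{1,\ \varepsilon\sqrt\lambda\,(\sqrt m/5)^{H-1}\}.$$

## 5 A Lower Bound for All Order-Free Rules

A better estimator could solve the preceding instance. We now treat every estimator. Throughout this section, assume
$$d\ge2000,\qquad 1\le k\le\min\{H,d/12\},\qquad \bar\varepsilon\le\frac1{20\sqrt d},\qquad \varepsilon\le\frac17 .$$
Put $m=\lfloor d/5\rfloor$, $n=\lfloor1/(6\varepsilon^2)\rfloor$ and $\gamma=\sqrt m/14$. Then $n\ge1/(7\varepsilon^2)$ and $\sqrt{d/1000}\le\gamma\le\sqrt d$.

### 5.1 The Instances

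**States.** The actions are $0$ and $1$. Each of the last $k$ stages has a *junction* $c_h$ and $2m+3$ *probes*, named $p_i,p_i'$ ($i\le m$), $b,x,z$. For $h<H$, all of them lead to $c_{h+1}$ under both actions. Each can also be reached from stage 1 by a private zero-reward *corridor*, which is empty if $h=1$. The two actions are identical except at junctions.

**Features.** The probes $p_i,p_i',x,z$ have distinct standard basis vectors as features, denoted $\mathbf e_{p_i}$ and so on. These coordinates are reused at each stage. Further,
$$\phi(b)=\frac{\mathbf e_x+\mathbf e_z}2,\qquad \phi(c_h,0)=\frac1m\sum_i\mathbf e_{p_i'},$$
$$\phi(c_h,1)=\phi(c_h,0)+\frac17\Big(\frac1{\sqrt m}\sum_i(\mathbf e_{p_i'}-\mathbf e_{p_i})+\frac{\mathbf e_x-\mathbf e_z}2\Big).$$
A corridor state has one of $6k$ further basis vectors, indexed by the stage and type ($p,p',b,x,z,c$) of its endpoint. In total we use $2m+2+6k\le d$ coordinates.

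**Rewards.** Each of these stages has its own parameters
$$(\mu,\nu,u)\in\mathcal B:=[-4\bar\varepsilon,4\bar\varepsilon]^2\times[-5\sqrt m\,\bar\varepsilon,5\sqrt m\,\bar\varepsilon].$$
Its mean rewards are $1/2$ plus the following offsets.

| $p_i'$ | $p_i$ | $b$ | $x$ | $z$ | $(c_h,0)$ | $(c_h,1)$ |
|---|---|---|---|---|---|---|
| $0$ | $\mu$ | $\nu$ | $\nu+\sqrt m\mu+u$ | $\nu-\sqrt m\mu-u$ | $0$ | $u/7$ |

At stage $H$, we take $\mu=\nu=0$ and make the rewards at $x,z$ Bernoulli. All other rewards are deterministic.

**Initial States.** To *run* a probe is to start $n$ consecutive episodes in its corridor. We define sequences of initial states $\sigma_h,\tau_h$ recursively. Each stage has an *order bit*, which selects one of $x,z$ to go first. The sequence $\tau_h$ runs the other one.

The sequence $\sigma_H$ runs all $p_i,p_i',b$ and then the selected probe. A stage $h<H$ has two more bits $I,J$, and $\sigma_h$ proceeds as follows.

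1. Play $\sigma_{h+1}$.
2. Run the $p_i$ if $I=1$, and run $b$ if $J=1$.
3. Play $\tau_{h+1}$.
4. Run the remaining probes among $p_i,p_i',b$, and then the selected probe.

The ends of $\sigma_h$ and $\sigma_h\tau_h$ are the two *checkpoints* of stage $h$.

### 5.2 The Analysis

**Lemma 3.** These instances satisfy Assumptions 1–3. Every episode of $\sigma_h\tau_h$ is recorded at its probe. At both checkpoints, $c_h,\dots,c_H$ are covered.

Stage $h$ is a *trap* if, at one of its checkpoints, the rule picks an action at $c_h$ that loses more than $\bar\varepsilon$. We can then stop the schedule there and start in the corridor of $c_h$ forever. The list $\mathcal D_h$ never changes again, so all later episodes are bad.

Stage $h$ is a *switch* if its two checkpoint actions differ. The *size* of the switch is
$$|u/7+\psi(c_h,1)-\psi(c_h,0)|.$$
A switch that is not a trap has size at most $3\bar\varepsilon$. We say that a stage *reaches* $g$ if it is a trap or a switch of size at least $g$.

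The next two lemmas concern a fixed order-free pair $(f,\psi)$. The first obtains a small switch from reward noise. The second enlarges it.

**Lemma 4.** Let $0<g\le\min\{\varepsilon/56,4\bar\varepsilon\}$. There is a set of admissible $u$, of Lebesgue measure at least $g$, on which stage $H$ reaches $g$ with probability at least $1/8$. The probability is over the rewards and a uniform order bit.

**Lemma 5.** Fix the parameters, bits and noise of all stages after $h$. Suppose stage $h+1$ is a switch of size $g>0$ and is not a trap. If the parameters and bits of stage $h$ are uniform, then stage $h$ reaches $\gamma g$ with probability at least $g/(5120\sqrt m\,\bar\varepsilon)$.

Against a deterministic rule, we choose successful parameters at each stage. Against a randomized rule, we draw them at random. Appendix B contains the proofs.

**Theorem 2.** Suppose also that $\varepsilon\ge224\,\bar\varepsilon\,(d/1000)^{-(k-1)/2}$. For every order-free rule, there is a two-action instance on which all but finitely many episodes are bad with probability

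- at least $1/32$, if the rule is deterministic;
- greater than $d^{-(k+4)^2/4}$, if the rule is randomized.

## 6 A Matching Upper Bound via Reward Perturbation

### 6.1 The Algorithm

Take $\lambda=1/H$ and $\varepsilon\le1$. Before the first episode, draw independent exponential variables $\xi_{h,a}$ with mean $\eta$. For $s\in\mathcal S_h$, use
$$\psi(s,a)=\xi_{h,a}-\max_{a'}\xi_{h,a'},\qquad f(\mathcal D_h,s)=\arg\max_a\big\{\langle\phi(s,a),\hat\theta_h\rangle+\psi(s,a)\big\}.$$
To keep the bonus bounded, use $\psi=0$ instead if some $\xi_{h,a}$ exceeds $\eta\ln(3AH/\delta)$.

### 6.2 The Analysis

Define the perturbed values by $\bar V=0$ after stage $H$ and
$$\bar Q(s,a)=r(s,a)+\bar V(s'),\qquad \bar V(s)=\max_a\{\bar Q(s,a)+\psi(s,a)\},$$
where $s'$ is the successor of $(s,a)$. Discard all states that are unreachable from $\mathcal S_1$.

**Lemma 6.** On each stage, $\bar Q=\langle\phi,\bar\theta_h\rangle$ for some $\bar\theta_h$ with $\|\bar\theta_h\|_2\le\sqrt dH$. For $h\ge2$, at most $d$ states of stage $h$ have nonconstant $\bar Q(s,\cdot)$.

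There are therefore few near-ties for the perturbation to remove, however large the state space is. Errors grow only at stages where a near-tie survives. Put
$$\alpha=\sqrt{Hd\ln(1+HD/d)+2H\ln(3H/\delta)}+\sqrt{dH},\qquad R=1+2\varepsilon\sqrt D .$$
Recall that $K=2\sqrt{\log_d(1/\delta)}$.

**Theorem 3.** Let $d\ge2$. With probability at least $1-\delta$, all but $HD$ episodes have gap at most

(a) $2H\alpha\varepsilon R^{H-1}$, for the ablation;

(b) $2H\eta\ln(3AH/\delta)$, for the perturbed rule with $k=\max\{2,\lceil K\rceil\}$ and $\eta=2H(d+1)\alpha\varepsilon R^k$.

Combining this with Theorem 2 gives our main result. The proofs are in Appendix C.

**Theorem 4.** There are absolute constants $c,C>0$ such that the following holds. Let $d\ge\max\{12H,2000\}$, $A\ge2$, $\bar\varepsilon\le1/(20\sqrt d)$ and $\delta<1/32$. Put $M=H$ for deterministic order-free rules and $M=\min\{H,K\}$ for randomized ones. The sample complexity $N$ of either class satisfies
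$$c\Big(\frac d{1000}\Big)^{M-6}\le\bar\varepsilon^2N\le H^6(dL)^{M+6},\qquad L=C(M+1)\ln\frac{dHA}{\bar\varepsilon\delta}.$$

In particular, $\bar\varepsilon^2N=d^{(1+o(1))M}$ whenever $M\to\infty$ and $L=d^{o(1)}$.

**Time and Space Complexity.** The perturbed rule stores $\Sigma_h^{-1}$, $\hat\theta_h$ and $\xi$, which take $\mathcal O(H(d^2+A))$ numbers. An episode takes $\mathcal O(HAd^2)$ arithmetic operations. The corresponding bounds stated for FPI-PAC both grow as $\varepsilon^{-2}$.

## 7 Discussions and Open Problems

**Scope of the Lower Bound.** Theorem 2 uses a prescribed sequence of initial states. Theorem 1 needs only one initial state, but applies only to least squares. We do not know whether Theorem 2 holds for i.i.d. initial states. Other exploration tests, and rules that draw fresh randomness in every episode, also remain open.

**Reliance on Few Decisions.** Lemma 6 limits the number of states at which the action matters. Control benchmarks typically have many such states, so Theorem 3(b) does not predict that perturbation will replace freezing there.

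## A Missing Proofs in Section 4

**Proof of Lemma 2.** We use backward induction. The state $c_H$ is covered from the start, and $y_H$ is not. Before $y_H$ is visited, all stage-$H$ estimates are zero, so the first action is played and pays $0$. Once $y_H$ is covered, only the safe action at $c_H$ has a positive estimate.

Let $h<H$ and write $g=g_{h+1}$.

*Labels.* Whenever an early or late action is recorded, $c_{h+1}$ is covered. Repair is the only route to $y_{h+1}$, and it is not played until all early actions are covered. Hence every early label is $0$.

A late action is recorded only after repair is covered. This requires repair to have been recorded, and therefore $y_{h+1}$ to be covered. Hence every late label is $g$.

*The decoy is never recorded.* Until it is, $\Sigma_h$ is block diagonal, with blocks $\operatorname{span}(u_i,v_i)$, $e$ and $e'$. Once the early and late actions are covered, their difference satisfies $\|v_i/7\|_{\Sigma_h^{-1}}\le2\varepsilon$. The decoy then has squared norm at most $m(2\varepsilon)^2/(4m)=\varepsilon^2$. It is thus covered before its turn.

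*Estimates.* Suppose $c_h$ is covered. The safe estimate lies in
$$[(1-\rho^2)g_h,\ g_h]\subseteq[\sqrt m\,g/6,\ \sqrt m\,g/5],$$
and the repair estimate is at most $2g$. A fixed feature is recorded at most $\lceil\varepsilon^{-2}\rceil\le2\varepsilon^{-2}$ times. Lemma 1(b), applied within block $i$ with $\theta=0$, gives
$$|\langle w,\hat\theta_h\rangle|\le\sqrt2\,g\,\|w\|_{\Sigma_h^{-1}}/\varepsilon\qquad\text{for }w\in\operatorname{span}(u_i,v_i).\tag{1}$$
Early and late estimates are thus at most $\sqrt2g$. Since $\sqrt m/6>2$, the greedy action is safe or the decoy.

If $y_h$ is unvisited, the labels in block $i$ are exactly linear with parameter $g(u_i+7v_i)$. By Lemma 1(b),
$$\langle v_i/7,\hat\theta_h\rangle\ge g-2\rho\sqrt{50}\,g\ge g/2 .$$
The decoy estimate is at least $\sqrt m\,g/4$, so the decoy wins.

If $y_h$ is covered, (1) gives $|\langle v_i,\hat\theta_h\rangle|\le\sqrt2g$. The decoy estimate is at most $\sqrt{2m}\,g/14<\sqrt m\,g/6$, so safe wins. ∎

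**Proof of Theorem 1.** For $h<H$, take
$$\theta_h^\pi=2V^\pi(c_{h+1})\sum_iu_i+g_he+V^\pi(y_{h+1})e'.$$
We have $V^\pi(c_{h+1})\le g_{h+1}\le5/\sqrt m$ and $V^\pi(y_{h+1})\le2g_{h+1}$, so $\|\theta_h^\pi\|_2^2\le102\le d$. At stage $H$, take $(g_H/\rho)e$, which has norm at most 1. These parameters realize $Q^\pi$.

At most $HD$ episodes record data. The first episode that records nothing repeats forever. Its return is $0$ by Lemma 2, while $V^*(c_1)=g_1$. ∎

## B Missing Proofs in Section 5

**Proof of Lemma 3.** All reward offsets have magnitude at most $10\sqrt m\,\bar\varepsilon\le1/4$. On the probes and junction of a stage, mean rewards are linear in the features. Each of these features has coordinate sum 1, and the successor is common. Hence $Q^\pi$ is linear there. On a corridor, $Q^\pi$ depends only on the stage and type of the endpoint. Every coordinate of $\theta_h^\pi$ can be taken in $[0,H]$, and every feature has norm at most 1.

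Suppose $\mathcal D_h$ contains only probes, each at most $n$ times. Then $\Sigma_h\preceq(\lambda+3n/2)I$. Every probe has $\|\phi\|_2^2\ge1/2$, so
$$\|\phi\|^2_{\Sigma_h^{-1}}\ge1/(5n)>\varepsilon^2 .$$
All probes are therefore uncovered.

If $w=\sum_ja_j\phi_j$ is a combination of probes that have each been recorded $n$ times, Cauchy–Schwarz gives $\|w\|^2_{\Sigma_h^{-1}}\le\sum_ja_j^2/n$. Note that
$$(\mathbf e_x-\mathbf e_z)/2=\phi(x)-\phi(b)=\phi(b)-\phi(z).$$
For either order bit, both junction features therefore have such a representation at the first checkpoint, with
$$\sum_ja_j^2\le(1/\sqrt m+1/7)^2+3/49\le1/7 .$$
Since $n\ge1/(7\varepsilon^2)$, the junction is covered.

Stage-$h$ probes are run only after all later junctions are covered. By induction along the schedule, each episode's probe is its last uncovered step, and nothing else is recorded. ∎

In particular, inserting stage-$h$ probes into the schedule does not affect the lists of later stages.

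We will use the following consequence of Pinsker's inequality. For $p,p'\in[1/4,3/4]$, we have $\mathrm{KL}(p\|p')\le\frac{16}3(p-p')^2$, so for every $j$,
$$\mathrm{TV}\big(\mathrm{Ber}(p)^{\otimes j},\mathrm{Ber}(p')^{\otimes j}\big)\le\sqrt{8j/3}\,|p-p'|.\tag{2}$$

**Proof of Lemma 4.** Let $F(u)$ be the probability of action 1 at the first checkpoint when $x$ goes first. By (2), $F$ is $1/\varepsilon$-Lipschitz.

Suppose $F\ne1/2$ throughout $[-12\bar\varepsilon,12\bar\varepsilon]$. Then the same action is favored on the whole interval. That action loses more than $\bar\varepsilon$ on one of $[8\bar\varepsilon,12\bar\varepsilon]$ and $[-12\bar\varepsilon,-8\bar\varepsilon]$. On this set, of measure $4\bar\varepsilon\ge g$, the stage is a trap with probability at least $1/4$.

Otherwise $F(u_0)=1/2$ for some $|u_0|\le12\bar\varepsilon$. Every $u$ with $|u-u_0|\le14g$ is admissible and has $F(u)\in[1/4,3/4]$. Couple the two orders by using the same Bernoulli draws. Their first-checkpoint actions are independent, so they differ with probability at least $1/4$. Their second-checkpoint actions agree, because $f$ is order-free. A uniform order therefore produces a switch with probability at least $1/8$.

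The size of that switch is below $g$ only on an interval of $u$ of length $14g$. This leaves a set of measure at least $14g$. ∎

**Proof of Lemma 5.** Let $\ell_0,\ell_1$ be the sums of rewards and bonuses from $c_{h+1}$ onward at the two checkpoints of stage $h+1$. Only the action at $c_{h+1}$ differs between them. Thus $t=\ell_1-\ell_0$ satisfies $|t|=g\le3\bar\varepsilon$.

*What the rule sees.* Change variables to
$$\mu'=\mu-It,\qquad \nu'=\nu-Jt,\qquad u'=u+I\sqrt m\,t .$$
After subtracting $1/2+\ell_1$, the stage-$h$ labels are as follows.

| $p_i'$ | $p_i$ | $b$ | $x$ | $z$ |
|---|---|---|---|---|
| $0$ | $\mu'$ | $\nu'$ | $\nu'+\sqrt m\mu'+(u'+Jt)$ | $\nu'-\sqrt m\mu'-(u'-Jt)$ |

These expressions do not involve $I$. Fix $\mu',\nu'\in[0,\bar\varepsilon]$. There are functions $F,G:\mathbb R\to\{0,1\}$ such that the first-checkpoint action is $F(u'+Jt)$ when $x$ goes first and $G(u'-Jt)$ when $z$ goes first. The second-checkpoint action depends on neither $I$ nor the order bit.

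*Disagreement suffices.* Suppose $F(u'+Jt)\ne G(u'-Jt)$. Then one of the two orders gives a switch for both values of $I$. The corresponding values of $u/7$ differ by $\sqrt m\,g/7$. For one value of $I$, the switch therefore has size at least $\sqrt m\,g/14=\gamma g$.

*Every coset contains a success.* Fix a coset of $g\mathbb Z$ in $\mathbb R$, and let $w_0$ be its point in $(-8\bar\varepsilon-g,-8\bar\varepsilon]$. Put $w_j=w_0+2gj$, and stop at the first $w_{j^*}\ge8\bar\varepsilon$. All these points lie in $[-14\bar\varepsilon,14\bar\varepsilon]$.

If $F(w_0)=1$ or $F(w_{j^*})=0$, take $u'$ to be that point, $I=J=0$ and $x$ first. This is a trap.

Otherwise $F$ differs at two consecutive points. Their midpoint $w$ lies in the coset and satisfies $F(w+t)\ne F(w-t)$. The value $G(w-t)$ differs from one of these two values. Hence either $(u',J)=(w,1)$ or $(u',J)=(w-t,0)$ gives a disagreement.

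*Counting.* For each $(\mu',\nu')$, the set of $u'\in[-14\bar\varepsilon,14\bar\varepsilon]$ that succeed for some bits meets every coset of $g\mathbb Z$. It therefore has measure at least $g$. Summed over the eight bit patterns, the successful triples $(\mu',\nu',u')$ have volume at least $\bar\varepsilon^2g$.

For each pattern, the change of variables is a translation. The resulting $(\mu,\nu,u)$ lies in $\mathcal B$, since $|t|\le3\bar\varepsilon$ and $14+3\sqrt m\le5\sqrt m$. Dividing by $8\operatorname{vol}(\mathcal B)=5120\sqrt m\,\bar\varepsilon^3$ proves the lemma. ∎

**Proof of Theorem 2.** Let $g_j=4\bar\varepsilon\gamma^{j-k}$ for $1\le j\le k$. The hypothesis gives $g_1\le\min\{\varepsilon/56,4\bar\varepsilon\}$. Since $g_k>3\bar\varepsilon$, a stage that reaches $g_k$ is a trap.

*Deterministic rules.* Choose $u$ at stage $H$ by Lemma 4. There are four possible pairs of checkpoint actions. For some order bit, one pair that reaches $g_1$ has probability at least $1/32$.

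Labels at earlier stages depend on the noise only through this pair. Given the pair, those stages are deterministic. Lemma 5 lets us fix their parameters and bits in advance, one stage at a time, so that stage $H-j+1$ reaches $g_j$ unless a trap has already occurred. A trap occurs by $j=k$, and we stop the schedule at its checkpoint.

*Randomized rules.* Draw all parameters and bits independently and uniformly. Also choose one of the $2k$ checkpoints uniformly. Stop the schedule there, and repeat the corridor of its junction forever. This distribution of instances does not depend on the seed.

Put
$$P_j=\frac{g_j}{5120\sqrt m\,\bar\varepsilon}=\frac{\gamma^{j-k}}{1280\sqrt m}\ge d^{(j-k-3)/2}.$$
Fix the seed. By Lemma 4, stage $H$ reaches $g_1$ with probability at least $g_1/(80\sqrt m\,\bar\varepsilon)\ge P_1$. Applying Lemma 5 conditionally at each subsequent step, some stage is a trap with probability at least $P_1\prod_{j<k}P_j$. We stop at a checkpoint witnessing a trap with probability at least
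$$\frac{P_1}{2k}\prod_{j<k}P_j\ge d^{-(k^2+7k+2)/4}>d^{-(k+4)^2/4},$$
where we used $2k\le d$. Averaging over the seed and applying Fubini's theorem gives one fixed instance with the claimed failure probability. ∎

## C Missing Proofs in Section 6

**Proof of Lemma 6.** Call a policy *simple* if it randomizes at finitely many states. An episode visits each state at most once. The $Q$-function of a simple policy is therefore a finite convex combination of those of deterministic policies. It is linear, with the same norm bound.

We show by backward induction that some simple policy $\pi$ has $Q^\pi=\bar Q$ on stage $h$. This is immediate for $h=H$.

Assume it for some $h\ge2$. Let $s^1,\dots,s^j$ be distinct stage-$h$ states with nonconstant $\bar Q$, and choose pairs $z^1,\dots,z^j$ leading to them. For each $i$, modify $\pi$ at $s^i$ in two ways, using actions with different values. The difference of the two $Q$-functions on stage $h-1$ is linear. It is nonzero at $z^i$ and zero at the other chosen pairs. Thus $\phi(z^1),\dots,\phi(z^j)$ are linearly independent, and $j\le d$.

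Since $\max_a\psi(s,a)=0$, we have
$$\min_a\bar Q(s,a)\le\bar V(s)\le\max_a\bar Q(s,a).$$
Randomizing at the at most $d$ exceptional states makes $V^\pi=\bar V$ on stage $h$. Hence $Q^\pi=\bar Q$ on stage $h-1$. ∎

**Proof of Theorem 3.** First fix $\psi$, which may be zero. Put
$$\Delta(s,a)=\bar V(s)-\bar Q(s,a)-\psi(s,a)\ge0 .$$
By telescoping, a label recorded at stage $h$ equals
$$\bar Q(s_h,a_h)-\sum_{i>h}\Delta(s_i,a_i)+\zeta,\tag{3}$$
where $\zeta$ is the total reward noise.

*Noise.* The trajectory is determined at the start of the episode, so $\zeta$ is conditionally $\sqrt H$-subGaussian. For such noise and predictable features, Theorem 1 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-\delta'$ and at all times,
$$\Big\|\sum_i\phi_i\zeta_i\Big\|^2_{\Sigma_h^{-1}}\le H\ln\frac{\det\Sigma_h}{\lambda^d}+2H\ln\frac1{\delta'} .$$
We use this at every stage with $\delta'=\delta/(3H)$. By Lemma 1(a), $\ln(\det\Sigma_h/\lambda^d)\le d\ln(1+HD/d)$.

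*Error recursion.* Define $E_H=\alpha\varepsilon$ and
$$B_h=\sup\{\Delta(s,a):s\in\mathcal S_h,\ \Delta(s,a)\le2E_h\},\qquad E_{h-1}=E_h+\varepsilon\sqrt D\,B_h .$$
Then $E_h\le E_{h-1}\le RE_h$, and $E_{h-1}=E_h$ if $B_h=0$.

We claim that, at all times, the action played at a covered stage-$h$ state has $\Delta\le B_h$. Suppose this holds at all later stages. By (3), Lemma 6 and Lemma 1(b), each covered stage-$h$ pair has estimation error at most
$$\varepsilon\Big(\alpha+\sqrt D\sum_{i>h}B_i\Big)=E_h .$$
The greedy action has $\Delta\le2E_h$, and hence $\Delta\le B_h$. This proves the claim.

In all but $HD$ episodes, every visited state is covered. We have $\psi\le0$ and $\bar V\ge V^*-H\|\psi\|_\infty$, so the gap of such an episode is at most
$$2HE_1+H\|\psi\|_\infty.\tag{4}$$
Taking $\psi=0$ and using $E_1\le\alpha\varepsilon R^{H-1}$ proves (a).

*Near-ties.* For (b), consider the bonus before the cap is applied. Call a stage $h\ge2$ *tied* if $B_h>0$. Condition on the perturbations of later stages, which determine $E_h$ and $\bar Q$ on stage $h$. By Lemma 6, there are at most $d+1$ vectors $\bar Q(s,\cdot)$ up to additive constants.

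Fix one such vector and an action $a$, and condition on the other coordinates of $\xi_h$. For every real $y$ and every $t\ge0$,
$$\mathbb P(\xi_{h,a}>y+t)\ge e^{-t/\eta}\,\mathbb P(\xi_{h,a}>y).$$
Summing over $a$, the best perturbed action wins by more than $t$ with probability at least $e^{-t/\eta}\ge1-t/\eta$. Stage $h$ is therefore tied with conditional probability at most $2(d+1)E_h/\eta$.

At the $j$-th tied stage, counted from the end, $E_h\le\alpha\varepsilon R^{j-1}$. A union bound over the positions of the first $k$ tied stages gives
$$\mathbb P(\text{at least }k\text{ stages are tied})\le\prod_{j=1}^k\frac{2H(d+1)\alpha\varepsilon R^{j-1}}\eta=R^{-k(k+1)/2}\le\frac{d^{-k^2/4}}3\le\frac\delta3 .$$
Here we used $R\ge\max\{3,\sqrt d\}$ and $k\ge\max\{2,K\}$.

The cap is triggered with probability at most $\delta/3$. Outside the three failure events, $2HE_1\le\eta$ and $\|\psi\|_\infty\le\eta\ln(3AH/\delta)$. Now (4) proves (b). ∎

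**Proof of Theorem 4.** *Upper bound.* Use Theorem 3(a) if $M=H$, and Theorem 3(b) otherwise. Let $\ell=\ln(3AH/(\varepsilon\delta))$. Then
$$D=\mathcal O(d\ell/\varepsilon^2),\qquad \alpha^2=\mathcal O(Hd\ell),\qquad R^2=\mathcal O(d\ell).$$
For an absolute constant $C_0$, the squared gap bound is at most $\varepsilon^2H^5(C_0d\ell)^{M+5}$, and $HD\le C_0Hd\ell/\varepsilon^2$. Choose
$$\varepsilon^2=\bar\varepsilon^2H^{-5}(dL)^{-(M+5)}.$$
Then $\ell=\mathcal O\big((M+1)(\ln\frac{dHA}{\bar\varepsilon\delta}+\ln C)\big)$, so $C_0\ell\le L$ when $C$ is large enough. The gap bound and $\|\psi\|_\infty$ are now at most $\bar\varepsilon$, and $HD\le H^6(dL)^{M+6}/\bar\varepsilon^2$.

*Lower bound.* Consider a rule and parameters that guarantee at most $N$ bad episodes. We first test them on two-armed bandits with orthonormal features, followed by stages with zero features and rewards. Each arm is recorded between $\varepsilon^{-2}-1$ and $\varepsilon^{-2}+1$ times. Rewards $0$ and $1$ therefore show that $N\ge\varepsilon^{-2}-1$.

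Next let one arm pay $1/2$ and the other be Bernoulli with mean $1/2\pm2\bar\varepsilon$. The final decision is repeated forever, so it must be correct with probability above $31/32$ for both signs. The two laws of the recorded data must then have total variation distance above $15/16$. By (2), this forces $\varepsilon^{-2}\ge1/(60\bar\varepsilon^2)$. In particular, $\varepsilon\le1/7$ and $N\ge\varepsilon^{-2}/2$. This already proves the claim when $M\le6$.

For $M>6$, take $k=H$ in the deterministic case and $k=\min\{H,\lfloor K\rfloor-4\}$ in the randomized case. The failure probability in Theorem 2 then exceeds $\delta=d^{-K^2/4}$, so its hypothesis on $\varepsilon$ cannot hold. Hence
$$N\ge\frac1{2\varepsilon^2}>\frac{(d/1000)^{k-1}}{2\cdot224^2\,\bar\varepsilon^2}.$$
Since $k-1\ge M-6$, the result follows. ∎
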